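\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}{Theorem}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\gain}{\mathrm{gain}}

\title{A Signed Sparsification Lemma for Polynomial Constraints:\\
Not-All-Equal Saves One Literal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sparsification Lemma splits a $k$-SAT instance on $n$ variables into about
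$2^{\eps n}$ instances with about $n\eps^{-(k-1)}$ clauses each. We show that if
the pieces may be subtracted as well as added, then the width $k$ in this bound
can be replaced by the algebraic degree of the constraints. We use this to
compare $k$-SAT with its not-all-equal (NAE) variant. For fixed $d\ge1$ and
$k\ge3$, we prove:
\begin{itemize}
\item A signed sparsification lemma over every field. For $0<\eps\le1/2$, the
indicator of any system of degree-$d$ equations is a signed sum of at most
$2^{\eps n}$ terms. Each term asserts or denies
$O(n(\eps^{-1}\log\eps^{-1})^{d-1})$ of the original equations. The sum is found
deterministically with $2^{\eps n}$ field operations, up to a polynomial factor.
\item A separation of NAE-$k$-SAT from $k$-SAT. For $1/n\le\eps\le1/(1024k)$, the
optimal term size in such sums is $n\eps^{-(k-2)}$ for NAE-$k$-SAT and
$n\eps^{-(k-1)}$ for $k$-SAT, up to powers of $\log\eps^{-1}$. Up to a further
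factor $\log n$, the same holds for the bit length of terms of any kind.
\item The failure of signed sparsification for maximization. For some $c>0$,
expressing the assignments that reach a given value as a signed sum of $2^{cn}$
sets requires sets of description length $\Omega(n^{k})$ for MAX-$k$-SAT and
$\Omega(n^{2\lfloor k/2\rfloor})$ for MAX-NAE-$k$-SAT.
\end{itemize}
Liu asked whether NAE-$k$-SAT is easier than $k$-SAT. For signed sparsification
the answer is yes, and NAE-$k$-SAT behaves like $(k-1)$-SAT. We do not separate
the running times of the two problems. Together with the recent subexponential
algorithms for sparse instances, the lemma also counts the solutions of
bounded-degree, bounded-arity systems of $m$ equations over $\F_q$ in time
$q^{o(n)}\,\mathrm{poly}(m)$, uniformly in $q$.
\end{abstract}

\section{Introduction}\label{intro}

NAE-$k$-SAT lies between $(k-1)$-SAT and $k$-SAT. An NAE-clause is a pair of
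ordinary clauses, and a $(k-1)$-SAT instance becomes an NAE-$k$-SAT instance
when one new variable is added to all its clauses. Liu \cite{Liu} asked whether
NAE-$k$-SAT is easier than $k$-SAT. As evidence, that paper gave a deterministic
algorithm with a slightly smaller base than the deterministic $k$-SAT algorithms
of the time, such as $1.326^n$ against $1.328^n$ for $k=3$.

Bases can no longer distinguish the two problems. According to two preprints of
October 2026 \cite{Anthropic,OpenAI}, see also \cite{Gaspers}, the solutions of
a $k$-SAT instance can be counted in time $2^{o(n)}$ for every fixed $k$. These
algorithms are designed for instances with few clauses. They reach general
instances through the Sparsification Lemma of Impagliazzo, Paturi and Zane
\cite{IPZ}, which trades the number $2^{\eps n}$ of instances against their
size. The width $k$ appears in this tradeoff as a power of $1/\eps$, and $\eps$
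now tends to zero with $n$. So we ask Liu's question about the tradeoff itself.
In this form it can be settled without any complexity assumption.

One end of the tradeoff was already understood. In polynomial time, an
NAE-$k$-SAT instance can be cut down to $O(n^{k-1})$ clauses \cite{JP17}, while
$k$-SAT cannot be compressed to $O(n^{k-\delta})$ bits for any $\delta>0$ unless
$\mathsf{coNP}\subseteq\mathsf{NP}/\mathrm{poly}$ \cite{DvM}. The reason is that
an NAE-clause is an equation of degree $k-1$ over $\F_2$, and linearly dependent
equations can be deleted. Away from this end, the argument stops helping. An
instance with $n\eps^{-(k-1)}$ clauses may have no linear dependency at all.

We find that the dependencies reappear among \emph{products} of the equations.
There are about $(m/s)^s$ products of $s$ out of $m$ polynomials of degree $d$.
They lie in a space of dimension about $(n/s)^{ds}$. Hence dependencies exist as
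soon as $m$ is much larger than $s(n/s)^d$. We turn them into an
inclusion--exclusion formula that stops at depth $s$, and whose terms mention
only $O(s(n/s)^d)$ equations. This gives a sparsification lemma that depends on
neither the width of the constraints nor the size of the domain. For
NAE-$k$-SAT it saves one power of $1/\eps$ along the whole tradeoff. We prove
that $k$-SAT admits no such saving, and that NAE-$k$-SAT admits no larger power.
Liu called the degree-$2$ representation of NAE-$3$-SAT a blessing of NAE. In
these words, the blessing is present for every $k$, and it is worth one literal.

Maximization behaves differently. No sparsification lemma is known for
MAX-$k$-SAT, which is why the new algorithms do not reach its dense instances
\cite{ALPPW}. We prove that none of the above form exists, for MAX-$k$-SAT or
for MAX-NAE-$k$-SAT. Even exponentially many terms save at most a logarithmic
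factor in description length. NAE then helps only for odd $k$, where the degree
drops over the integers too.

Our results have three limitations. The decomposition uses subtraction, so the
sparse instances must be solved by counting, as the new algorithms do. We do not
know whether the same size is possible with unions alone. Next, our lower bounds
concern identities that hold at every assignment, and do not cover arbitrary
reductions. Finally, we do not improve the bound
$2^{O(n\log\log n/\sqrt{\log n})}$ of \cite{Anthropic,OpenAI} for Boolean
NAE-$k$-SAT. Our unconditional time bound is of interest over large fields, and
our time bound for NAE-$k$-SAT is conditional.

We fix notation in \S\ref{pre} and review earlier work in \S\ref{related}. The
algorithm is given in \S\ref{upper}, with its guarantees in
Theorems~\ref{thm:poly} and~\ref{thm:nae} and its consequences in
Theorems~\ref{thm:transfer} and~\ref{thm:fields}. The lower bounds,
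Theorems~\ref{thm:lower} and~\ref{thm:max}, are proved in \S\ref{lower}.
Fig.~\ref{table} compares the results.

\begin{figure}[t]
\centering
\caption{The size of a term in a signed sum of $2^{\eps n}$ terms, for fixed
$k\ge3$ and $\eps$ between $1/n$ and a small constant. Factors polylogarithmic
in $n$ are omitted. The lower bounds are unconditional and hold for the bit
length of arbitrary terms.}\label{table}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}\hline
Problem & Previous upper bound & New upper bound & New lower bound\\\hline
$k$-SAT & $n\eps^{-(k-1)}$ & -- & $n\eps^{-(k-1)}$\\
NAE-$k$-SAT & $\min(n\eps^{-(k-1)},n^{k-1})$ & $\boldsymbol{n\eps^{-(k-2)}}$
 & $n\eps^{-(k-2)}$\\\hline
MAX-$k$-SAT & $n^k$ & -- & $n^k$\\
MAX-NAE-$k$-SAT & $n^{2\lfloor k/2\rfloor}$ & -- & $n^{2\lfloor k/2\rfloor}$\\\hline
\end{tabular}
\end{figure}

\section{Notations}\label{pre}

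A \emph{$k$-instance} is a set of clauses on $n$ Boolean variables, each with at
most $k$ literals. In $k$-SAT a clause \emph{holds} if one of its literals is
true. In NAE-$k$-SAT it holds if one literal is true and another is false.
Otherwise it \emph{fails}. We write $\val_F(x)$ for the number of clauses of $F$
that hold at the assignment $x$. The problems MAX-$k$-SAT and MAX-NAE-$k$-SAT
ask to maximize $\val_F$.

A \emph{degree-$d$ system} over a field $\F$ is a list of constraints
$P_1=0,\dots,P_m=0$, where $P_j\in\F[x_1,\dots,x_n]$ has total degree at most
$d$. Its assignments are the points of $\F^n$. The \emph{arity} of a constraint
is the number of variables in it. For a condition $G$ on assignments, $[G]$ is
its integer-valued indicator function. In particular, $[F]$ is the indicator of
the solutions of an instance or a system $F$.

\begin{definition}\label{def:decomp}
A \emph{term} of $F$ is a conjunction of statements ``$C$ holds'' and ``$C$
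fails'', where each $C$ is a constraint of $F$. Its \emph{size} is the number of
statements. A \emph{signed decomposition} of $F$ is an identity
\[
[F]=\sigma_1[G_1]+\dots+\sigma_R[G_R],\qquad \sigma_j\in\{-1,1\},
\]
in which every $G_j$ is a term of $F$, and which is valid at every assignment.
\end{definition}

Summing over all assignments expresses the number of solutions of $F$ through
those of the terms. A failing clause amounts to at most $k$ unit clauses in
$k$-SAT, and to at most $k-1$ clauses of length two in NAE-$k$-SAT. So the terms
are again instances of the same problem. For lower bounds we also use a more
permissive notion.

\begin{definition}\label{def:rep}
A finite class $\cG$ of functions $\{0,1\}^n\to[-1,1]$ \emph{represents} a
function $f$ \emph{with weight $W$} if $f=\sum_{g\in\cG}a_g g$ for some real
numbers $a_g$ with $\sum_g|a_g|\le W$.
\end{definition}

For example, $\cG$ may consist of the indicators of all formulas, or all
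nondeterministic circuits, that can be written with $B$ bits. Then
$\log|\cG|\le B+1$. Thus a lower bound on $\log|\cG|$ is a lower bound on the
length of a term under every encoding.

We use $\log$ for the binary logarithm. Hidden constants and polynomials may
depend on $k$ and $d$. They never depend on $\eps$ or on the field, and $\eps$
may depend on $n$.

\section{Related Work and Generalizations}\label{related}

\subsection{Sparsification for (NAE-)$k$-SAT}

The Sparsification Lemma was proved in \cite{IPZ}, sharpened in \cite{CIP}, and
adapted to counting in \cite{DHMTW}. Limits on its parameters were studied in
\cite{MRW}. The best dependence on $\eps$ that we know of is the following. We
take the statement from the account in \cite[\S2.2]{Gaspers}, and use it only
for comparison.

\begin{theorem}[\cite{OpenAI}]\label{thm:ipz}
The solution set of a $k$-SAT instance is a disjoint union of the solution sets
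of $2^{\eps n}(n/\eps)^{O(1)}$ instances of $k$-SAT, in each of which every
variable occurs $O((\eps^{-1}\log(2/\eps))^{k-1})$ times.
\end{theorem}

This applies to NAE-$k$-SAT with the same exponent $k-1$. Our proof is of a
different kind from that of \cite{IPZ}: it uses no sunflowers and never shortens
a clause.

\subsection{Kernels from Low-Degree Polynomials}

Lov\'asz \cite{Lovasz} used linear algebra to bound the number of edges of a
minimal non-$2$-colorable hypergraph. Jansen and Pieterse turned this into a
kernel for NAE-$k$-SAT \cite{JP17}, and then into a kernel with $O(n^d)$
constraints for degree-$d$ systems \cite{JP19}. The link between the two is the
following known fact.

\begin{lemma}\label{lem:nae}
For every NAE-clause of length at most $k$, there is a polynomial over $\F_2$ of
degree at most $k-1$ that vanishes exactly where the clause holds.
\end{lemma}

\begin{proof}
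Regard the literals $\ell_1,\dots,\ell_j$ as affine functions over $\F_2$. The
polynomial $\prod_i\ell_i+\prod_i(1+\ell_i)$ is nonzero exactly when all the
literals are equal. The two products of degree $j$ cancel.
\end{proof}

The kernel of \cite{JP19} is the case $s=1$ of our Lemma~\ref{lem:split}.
Comparing a number of products with the dimension of a space of polynomials is a
classical idea. R\'onyai, Babai and Ganapathy \cite{RBG} use it to count
zero-patterns. Inclusion--exclusion formulas of small depth are known in
geometry \cite{NW}. We are not aware of an earlier sparsification lemma based on
either idea.

\subsection{Exact Algorithms for Sparse and Dense Instances}

For one application we need Gaspers's form of the subexponential counting
algorithm of \cite{Anthropic}. The \emph{width} of a constraint is here the sum
of the logarithms of the domain sizes of its variables.

\begin{theorem}[{\cite[Theorem 27]{Gaspers}}]\label{thm:ring}
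Consider constraint functions on finite domains, with values in a commutative
ring, whose widths are at most $B$ and sum to $L$. After reading the input, the
sum over all assignments of the product of these functions can be computed
deterministically with $2^{O(L/\sqrt{\log(2+L/B)})}$ operations. Ring operations
and evaluations of a constraint count as single operations.
\end{theorem}

For dense MAX-$k$-SAT, exhaustive search has recently been beaten, but the bound
is still exponential \cite{ALPPW}. Jansen and W{\l}odarczyk \cite{JW} showed that
the degree over the rationals governs polynomial-time compression of weighted
Boolean maximization problems, assuming
$\mathsf{coNP}\not\subseteq\mathsf{NP}/\mathrm{poly}$. Theorem~\ref{thm:max}
shows unconditionally, for signed sums, that the same exponents persist with
exponentially many terms.

\section{Deterministic Sparsification for NAE-$k$-SAT}\label{upper}

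\subsection{Algorithm Split}

Fix a degree-$d$ system $P_1=0,\dots,P_m=0$. Let $F_r$ be the conjunction of its
first $r$ equations. An assignment that is not a solution of $F_r$ has a unique
first failing equation. Therefore, for every condition $G$,
\begin{equation}\label{eq:first}
[G\wedge F_r]=[G]-\sum_{j=1}^{r}\,[G\wedge(P_j\ne0)\wedge F_{j-1}].
\end{equation}
Applying (\ref{eq:first}) recursively gives the usual inclusion--exclusion
formula with $2^m$ terms. Before each application, we will copy a few equations
of $F_r$ into $G$. This does not change the left-hand side. We choose these
equations so that $G$ is contradictory after $s$ levels.

Let $R_i$ be the space of polynomials of degree at most $id$. Then
$\dim R_i=\binom{n+id}{id}$ and $P_jR_{i-1}\subseteq R_i$. At level $i$ we keep
a subspace $V\subseteq R_i$ of polynomials known to vanish on the solutions of
$G$. For $i\ge1$, define
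\[
\gain(j)=\dim(V+P_jR_{i-1})-\dim V .
\]
If the gain is large, then asserting $P_j=0$ uses up much of the codimension of
$V$, which cannot happen often. If the gain is small, then assuming $P_j\ne0$
lets us divide by $P_j$ and obtain a subspace of small codimension one level
down. Algorithm~\ref{alg:split} separates the two cases using an integer
parameter $Q\ge2$.

\begin{algorithm}[t]
\caption{$\textsf{Split}(i,V,G,r,\sigma)$}\label{alg:split}
\begin{algorithmic}[1]
\REQUIRE level $i$, subspace $V\subseteq R_i$, term $G$, index $r$, sign $\sigma$
\ENSURE signed terms whose sum is $\sigma[G\wedge F_r]$
\IF{$i=0$}
\STATE \textbf{return} without output
\ENDIF
\WHILE{some $j\le r$ has $\gain(j)\ge Q^{i-1}$}
\STATE $V\leftarrow V+P_jR_{i-1}$ and $G\leftarrow G\wedge(P_j=0)$
\ENDWHILE
\STATE output $G$ with sign $\sigma$
\FOR{$j\leftarrow1$ to $r$}
\STATE $V_j\leftarrow\{f\in R_{i-1}: P_jf\in V\}$
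\STATE $\textsf{Split}(i-1,\;V_j,\;G\wedge(P_j\ne0),\;j-1,\;-\sigma)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:split}
Let $s\ge1$ and $Q^s>\binom{n+sd}{sd}$. Then
$\textsf{Split}(s,\{0\},\mathrm{true},m,+1)$ outputs a signed decomposition of
the system with at most $\sum_{i<s}\binom mi$ terms. Every term asserts at most
$s(Q-1)$ equations and denies at most $s-1$. The number of field operations per
term is polynomial in $m$ and $\binom{n+sd}{sd}$.
\end{lemma}

\begin{proof}
We claim that every call satisfies two invariants:
\begin{itemize}
\item[(I1)] every $f\in V$ vanishes at every solution of $G$;
\item[(I2)] the codimension of $V$ in $R_i$ is less than $Q^i$.
\end{itemize}
The first call satisfies both, by the choice of $Q$. Consider a call with
$i\ge1$ that satisfies them. An iteration of the while loop preserves (I1),
because the multiples of $P_j$ vanish once $P_j=0$ is asserted. It lowers the
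codimension by at least $Q^{i-1}$. By (I2), there are at most $Q-1$ iterations.

Now take $V$ and $G$ as they are after the loop, and let $j\le r$. If $f\in V_j$
and $x$ satisfies $G\wedge(P_j\ne0)$, then $P_j(x)f(x)=0$ by (I1), and so
$f(x)=0$. Thus the recursive call satisfies (I1). Moreover, $V_j$ is the kernel
of the linear map
\[
R_{i-1}\longrightarrow R_i/V,\qquad f\longmapsto P_jf+V,
\]
whose image has dimension $\gain(j)$. The loop has ended, so $\gain(j)<Q^{i-1}$.
Thus the recursive call satisfies (I2), and the claim follows.

We next show by induction on $i$ that the output of a call sums to
$\sigma[G\wedge F_r]$. If $i=0$, then (I2) gives $V=R_0$. So $V$ contains the
constant $1$, and by (I1) the term $G$ has no solution. The empty output is
correct. If $i\ge1$, the while loop adds only equations of $F_r$ to $G$, so it
preserves $[G\wedge F_r]$. The output is then correct by (\ref{eq:first}) and
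the induction hypothesis.

Each call at a positive level outputs one term. The call is identified by the
indices of the denied equations, which form a strictly decreasing sequence of
length less than $s$. This bounds the number of terms and the number of denied
equations. The asserted equations come from at most $s$ while loops, each
contributing at most $Q-1$. Finally, an equation has gain $0$ once it is chosen,
so a while loop has at most $m$ iterations. Apart from recursion, a call
therefore performs $\mathrm{poly}(m)$ Gaussian eliminations in a space of
dimension at most $\binom{n+sd}{sd}$.
\end{proof}

Lemma~\ref{lem:split} produces up to $m^{s}$ terms, which is too many when $s$
is linear in $n$ and $m$ is large. We remove the dependence on $m$ by increasing
$s$ gradually.

\begin{lemma}\label{lem:double}
Let $s\ge1$ be a power of two and let $\lambda=1+n/(sd)$. Every degree-$d$
system has a signed decomposition with at most $(18\lambda)^{2sd}$ terms, each
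of size at most $2s(3\lambda)^d$. For $s=1$ there is just one term. The
decomposition can be computed with $(18\lambda)^{O(sd)}\,\mathrm{poly}(m)$ field
operations.
\end{lemma}

\begin{proof}
For $u=1,2,4,\dots,s$, put $\lambda_u=1+n/(ud)$, $A_u=(3\lambda_u)^d$ and
$Q_u=\lfloor A_u\rfloor+1$. Then
\[
\binom{n+ud}{ud}\le(e\lambda_u)^{ud}<Q_u^{\,u}.
\]
Start with the single term that asserts all $m$ equations. In round $u$, apply
Lemma~\ref{lem:split} with parameters $u$ and $Q_u$ to the asserted equations of
each current term. Multiply the resulting identity by the sign of that term and
by the indicator of its denials. After round $u$ we have a signed decomposition
whose terms assert at most $uA_u$ equations and deny fewer than
$1+2+4+\dots+u<2u$. The final size is at most $sA_s+2s\le2s(3\lambda)^d$.

Round $1$ produces one term. For $u\ge2$ we have $\lambda_{u/2}\le2\lambda_u$.
So round $u$ is applied to systems with $m'\le M$ equations, where
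$M=u2^{d-1}A_u\ge u$. It multiplies the number of terms by at most
\[
\sum_{i<u}\binom{m'}{i}\le\Big(\frac{eM}{u}\Big)^u\le(3^dA_u)^u
=(9\lambda_u)^{ud}.
\]
For $u=s/2^j$ we have $\lambda_u\le2^j\lambda$. Since
$\sum_{j\ge0}2^{-j}=\sum_{j\ge0}j2^{-j}=2$, the number of terms never exceeds
\[
\prod_{j\ge0}(9\cdot2^j\lambda)^{sd/2^j}=(9\lambda)^{2sd}\,2^{2sd}
=(18\lambda)^{2sd}.
\]
All the linear algebra takes place in dimension at most $(e\lambda)^{sd}$, which
gives the bound on the number of operations.
\end{proof}

Choosing $s$ gives our main result.

\begin{theorem}[Result on Polynomial Systems]\label{thm:poly}
Fix $d\ge1$. For every field and every $0<\eps\le1/2$, every degree-$d$ system
with $n$ variables and $m$ equations has a signed decomposition with at most
$2^{\eps n}$ terms, each of size
\[
O\big(n\,(\eps^{-1}\log\eps^{-1})^{d-1}\big).
\]
It can be computed deterministically with $2^{\eps n}\,\mathrm{poly}(n,m)$ field
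operations.
\end{theorem}

\begin{proof}
Let $\rho=\eps^{-1}\log\eps^{-1}\ge2$, and let $0<c\le1$ be a small constant
depending on $d$. If $cn/\rho<1$, apply Lemma~\ref{lem:double} with $s=1$. In
polynomially many operations it gives one term, of size
$O(n^d)=O(n\rho^{d-1})$.

Otherwise let $s$ be the largest power of two that is at most $cn/\rho$. Then
$\lambda\le3\rho/c$, so the terms have size $O(n\rho^{d-1})$. Using
$\log\rho\le2\log\eps^{-1}$ and $\log\eps^{-1}\ge1$, we get
\[
sd\log(18\lambda)\le\frac{cdn}{\rho}\log\frac{54\rho}{c}
\le cd\Big(2+\log\frac{54}{c}\Big)\eps n .
\]
The coefficient of $\eps n$ tends to $0$ with $c$. So for small enough $c$, the
number of terms and the number of operations are as claimed.
\end{proof}

By Lemma~\ref{lem:nae}, an NAE-$k$-SAT instance is a system of degree $k-1$ over
$\F_2$, with one equation per clause. This gives the following.

\begin{theorem}[Result on NAE-$k$-SAT]\label{thm:nae}
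Fix $k\ge3$. For every $0<\eps\le1/2$, every NAE-$k$-SAT instance has a signed
decomposition with at most $2^{\eps n}$ terms, each of size
\[
O\big(n\,(\eps^{-1}\log\eps^{-1})^{k-2}\big).
\]
It can be computed deterministically in time $2^{\eps n}\,\mathrm{poly}(n)$.
\end{theorem}

An ordinary clause has degree at most $k$. So for $k$-SAT,
Theorem~\ref{thm:poly} gives a signed version of the bound in
Theorem~\ref{thm:ipz}. Chen, Jansen and Pieterse \cite{CJP} observed that
clauses are the only $k$-ary Boolean constraints that need degree $k$. Their
conclusion about kernels now extends along the whole tradeoff.

\begin{corollary}\label{cor:nonor}
Fix $k\ge3$ and let $0<\eps\le1/2$. Let $F$ be a conjunction of Boolean
constraints of arity at most $k$, none of which is a disjunction of $k$ literals
on distinct variables. Then $[F]$ is a signed sum of the indicators of at most
$2^{\eps n}$ conjunctions, each with $O(n(\eps^{-1}\log\eps^{-1})^{k-2})$
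constraints of arity at most $k$.
\end{corollary}

\begin{proof}
A constraint of arity less than $k$ has degree at most $k-1$ over $\F_2$. A
constraint that never fails can be dropped. Every other constraint fails on a
set $U\subseteq\{0,1\}^k$ with $|U|\ge2$. Let $\delta_u$ be the multilinear
indicator polynomial of the point $u$. The constraint is equivalent to the
equations $\delta_u+\delta_w=0$ for all distinct $u,w\in U$, and these have
degree at most $k-1$. Now apply Theorem~\ref{thm:poly}.
\end{proof}

\subsection{Consequences for Running Times}

It is open whether sparse $3$-SAT can be solved with a power saving in the
exponent; see \cite{SH}. The tradeoff determines how much of such a saving we
can pass on to dense instances.

\begin{theorem}[Conditional Result on NAE-$k$-SAT]\label{thm:transfer}
Fix $k\ge3$ and $0<\gamma<1$, and let $\tau_d=d\gamma/(1-\gamma+d\gamma)$.
Suppose that the solutions of $3$-SAT instances with $M$ clauses can be counted
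in time $2^{O(M^\gamma)}$. Then the solutions of NAE-$k$-SAT instances can be
counted in time $2^{O(n^{\tau_{k-1}}\log n)}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:double} with $d=k-1$ and a power of two
$s=\Theta(n^{\tau_d})$. In time $2^{O(s\log n)}$ it gives $2^{O(s\log n)}$ terms
of size $O(n^ds^{1-d})$. Write each term as a circuit and introduce one variable
per gate. This yields a $3$-SAT instance with $O(n^ds^{1-d})$ clauses and the
same number of solutions, where each unused variable contributes a factor $2$.
The theorem follows from $\gamma(d-(d-1)\tau_d)=\tau_d$.
\end{proof}

The same calculation with Theorem~\ref{thm:ipz} gives the strictly larger
exponent $\tau_k$. For example, if $\gamma=1/2$, then the exponent for
NAE-$3$-SAT falls from $3/4$ to $2/3$.

Our second consequence is unconditional. Over a domain of size $q$, encoding the
variables in binary makes the clause width grow with $\log q$, so
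Theorem~\ref{thm:ipz} gives no bound that is uniform in $q$.
Theorem~\ref{thm:poly} does.

\begin{theorem}[Result on Large Fields]\label{thm:fields}
Fix $k$ and $d$. Given a finite field $\F_q$ and a degree-$d$ system of $m$
equations of arity at most $k$ in $n\ge4$ variables, the number of solutions can
be computed deterministically in time
\[
q^{\,O\left(n(\log\log n)^{d-1}/(\log n)^{1/(2d)}\right)}\cdot\mathrm{poly}(m).
\]
The hidden constants do not depend on $q$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Apply Theorem~\ref{thm:poly} with
$\eps=(\log n)^{-1/(2d)}$, and let $S\ge n$ be its bound on the size of a term.
A term consists of constraints of width at most $k\log q$ and total width at
most $kS\log q$. The function $L/\sqrt{\log(2+L/B)}$ increases in both $L$ and
$B$. So Theorem~\ref{thm:ring}, applied modulo the least power of two above
$q^n$, counts the solutions of a term in time $q^{O(S/\sqrt{\log n})}$. Here
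$S/\sqrt{\log n}=O(\eps n(\log\log n)^{d-1})$. There are at most
$2^{\eps n}\le q^{\eps n}$ terms, and we add their counts with their signs.
\end{proof}

\section{Lower Bounds}\label{lower}

Each lower bound in this section comes from a linear functional that is large on
the function to be represented and small on every term.

\subsection{Lower Bounds for (NAE-)$k$-SAT}

Put $d=k$ for $k$-SAT and $d=k-1$ for NAE-$k$-SAT. Let $t$ and $b$ be positive
integers with $tdb<n$, and let $N=b^d$. We use $t$ \emph{blocks} of variables.
Block $i$ consists of $x_{i,j,a}$ for $1\le j\le d$ and $1\le a\le b$. For each
$v\in\{1,\dots,b\}^d$, define the clause
\[
C_{i,v}=\{\bar x_{i,1,v_1},\dots,\bar x_{i,d,v_d}\}.
\]
For NAE-$k$-SAT, add one further variable $z$ to all these clauses. We only look
at assignments in which $z$ and all unused variables are $0$. On these, the two
kinds of clause behave in the same way.

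Block $i$ is \emph{in state $v$} if $x_{i,j,a}=1$ exactly when $a=v_j$. Then
$C_{i,v}$ fails and all other clauses of the block hold. The block is
\emph{in state $0$} if all its variables are $0$, and then all its clauses hold.
We write $g(v^1,\dots,v^t)$ for the value of a function $g$ when block $i$ is in
state $v^i$ for every $i$.

\begin{lemma}\label{lem:terms}
Let $F$ consist of all $tN$ clauses $C_{i,v}$. Every signed decomposition of $F$
with at most $2^t$ terms has a term of size at least $tN/4$.
\end{lemma}

\begin{proof}
Choose nonzero states $v^1,\dots,v^t$ independently and uniformly. For a set $I$
of blocks, let $v^I$ be the assignment that puts block $i$ in state $v^i$ if
$i\in I$, and in state $0$ otherwise. Define
\[
\Lambda(g)=\E_{v^1,\dots,v^t}\ \sum_{I}(-1)^{|I|}g(v^I).
\]
Only $I=\emptyset$ gives a solution of $F$, so $\Lambda([F])=1$.

Let $G$ be a term of size at most $S$ that mentions $S_i$ clauses of block $i$.
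Suppose that $G$ does not mention $C_{i,v^i}$ for some $i$. Then $G$ cannot
distinguish the states $v^i$ and $0$ of that block, and the sum over $I$ cancels
in pairs. In all other cases the sum has absolute value at most $2^t$. By the
inequality of arithmetic and geometric means,
\[
|\Lambda([G])|\le2^t\prod_{i=1}^t\frac{S_i}{N}\le\Big(\frac{2S}{tN}\Big)^t .
\]
If all terms have size at most $S$, it follows that $1\le2^t(2S/(tN))^t$.
\end{proof}

To allow arbitrary terms, we keep a random half of the clauses. We use Bonami's
inequality \cite[Theorem 9.21]{ODonnell}: if $f$ is a polynomial of degree at
most $t$ in independent uniform signs and $p\ge2$ is real, then
$\|f\|_p\le(p-1)^{t/2}\|f\|_2$.

\begin{lemma}\label{lem:class}
Let $N\ge128$. Suppose that $\cG$ represents $[F]$ with weight $2^t$ for every
set $F$ of clauses $C_{i,v}$. Then $\log|\cG|\ge tN/128$.
\end{lemma}

\begin{proof}
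Choose independent uniform signs $\xi_{i,v}$. Let $F_\xi$ contain $C_{i,v}$
exactly when $\xi_{i,v}=-1$. Define
\[
\Lambda_\xi(g)=\E_{v^1,\dots,v^t}\ g(v^1,\dots,v^t)\prod_{i=1}^t\xi_{i,v^i},
\]
where the states are again uniform and nonzero. The assignment $(v^1,\dots,v^t)$
is a solution of $F_\xi$ exactly when all the signs $\xi_{i,v^i}$ are positive.
So $\Lambda_\xi([F_\xi])$ is the product, over the blocks, of the fractions of
positive signs. With probability at least $2^{-t}$, all these fractions are at
least $1/2$. In that event $\Lambda_\xi([F_\xi])\ge2^{-t}$, and hence some
$g\in\cG$ has $|\Lambda_\xi(g)|\ge4^{-t}$.

Now fix $g$. As a function of $\xi$, the value $\Lambda_\xi(g)$ is a polynomial
of degree $t$ with $N^t$ distinct multilinear monomials. Each coefficient has
absolute value at most $N^{-t}$, so the $2$-norm is at most $N^{-t/2}$. For
$p=N/64\ge2$, Bonami's inequality bounds the $p$-norm by $8^{-t}$. Markov's
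inequality then gives
\[
\Pr_\xi\big(|\Lambda_\xi(g)|\ge4^{-t}\big)\le2^{-tp}.
\]
By the union bound, $|\cG|\,2^{-tp}\ge2^{-t}$. Thus
$\log|\cG|\ge t(p-1)\ge tN/128$.
\end{proof}

\begin{theorem}[Result on Optimality]\label{thm:lower}
Fix $k\ge3$ and let $1/n\le\eps\le1/(1024k)$. Put $d=k$ for $k$-SAT and $d=k-1$
for NAE-$k$-SAT.
\begin{itemize}
\item[(a)] There is an instance on $n$ variables such that each of its signed
decompositions with at most $2^{\eps n}$ terms has a term of size
$\Omega(n\eps^{-(d-1)})$.
\item[(b)] If $\cG$ represents $[F]$ with weight $2^{\eps n}$ for every instance
$F$ on $n$ variables, then $\log|\cG|=\Omega(n\eps^{-(d-1)})$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $t=\lceil\eps n\rceil\le2\eps n$ and $b=\lfloor(n-1)/(td)\rfloor$. Then
$b\ge1/(8d\eps)\ge128$, and $tN\ge\eps n(8d\eps)^{-d}$. Apply
Lemmas~\ref{lem:terms} and~\ref{lem:class}.
\end{proof}

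Part (a) and Theorem~\ref{thm:poly} determine the optimal term size for both
problems, up to powers of $\log\eps^{-1}$. In particular, they separate the two
problems for every sufficiently small constant $\eps$. A term of size $S$ can be
written with $O(S\log n)$ bits. So for $1/n\le\eps\le1/\log^2n$ and large $n$,
part (b) shows that no choice of terms and no encoding can give $k$-SAT the
bit length that Theorem~\ref{thm:nae} gives NAE-$k$-SAT.

\subsection{Lower Bounds for MAX-(NAE-)$k$-SAT}

For maximization, the solution sets are given by the conditions
$\val_F\ge\theta$. Put $D=k$ for MAX-$k$-SAT and $D=2\lfloor k/2\rfloor$ for
MAX-NAE-$k$-SAT. In this subsection, truth values are written as $\pm1$.

The function $\val_F$ is a multilinear polynomial of degree at most $k$. In the
NAE case it is invariant under negating all variables, so it has no monomial of
odd degree. In both cases its degree is at most $D$, and its coefficients are
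polynomially bounded multiples of $2^{-k}$. Thus $[\val_F\ge\theta]$ can be
described by $O(n^D\log n)$ bits, as in \cite{JW}. We show that exponentially
many terms do hardly better.

We encode a random multilinear form over $\F_3$ in $\val_F$, and show that it is
unlikely to correlate with any fixed function. The next two lemmas follow the
moment method used for random polynomials and multilinear forms over $\F_2$ in
\cite{BHL,BHHKK}. We prove them here because we need sign vectors in $\F_3^b$.

\begin{lemma}\label{lem:subspace}
Let $j\ge1$, and let $U$ be a subspace of $(\F_3^b)^{\otimes j}$ of dimension
less than $(b/2)^j$. If $y^1,\dots,y^j$ are independent and uniform in
$\{\pm1\}^b$, then $\Pr(y^1\otimes\dots\otimes y^j\in U)\le j2^{-b/2}$.
\end{lemma}

\begin{proof}
The vectors of a $u$-dimensional subspace of $\F_3^b$ are determined by some $u$
coordinates. So the subspace contains at most $2^u$ sign vectors, which proves
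the case $j=1$.

For $j\ge2$, let $U_y=\{w:y\otimes w\in U\}$. Call $y$ \emph{heavy} if
$\dim U_y\ge(b/2)^{j-1}$. For linearly independent vectors $y$, the subspaces
$y\otimes U_y$ of $U$ form a direct sum. Hence the heavy vectors span a space of
dimension less than $b/2$, and $y^1$ is heavy with probability at most
$2^{-b/2}$. If $y^1$ is not heavy, apply the induction hypothesis to $U_{y^1}$.
\end{proof}

For $x=(x^1,\dots,x^D)\in(\{\pm1\}^b)^D$, let $T(x)=x^1\otimes\dots\otimes x^D$,
a tensor over $\F_3$. Let $\omega$ be a primitive complex cube root of unity.
For $h\in(\F_3^b)^{\otimes D}$, put $\chi_h(x)=\omega^{\langle h,T(x)\rangle}$.

\begin{lemma}\label{lem:moment}
Fix $D\ge2$, let $b$ be sufficiently large, and let $p$ be the largest even
integer that is at most $(b/2)^{D-1}$. For every function
$g:(\{\pm1\}^b)^D\to[-1,1]$ and uniformly random $h$,
\[
\Pr_h\Big(\big|\E_x g(x)\chi_h(x)\big|\ge2^{-b/10}\Big)\le2^{-bp/10}.
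\]
\end{lemma}

\begin{proof}
Expand the $p$-th moment with independent uniform $x_1,\dots,x_p$, and average
over $h$. Since $|g|\le1$, we obtain
\begin{equation}\label{eq:moment}
\E_h\big|\E_xg(x)\chi_h(x)\big|^p\le\Pr\big(T(x_1)+\dots+T(x_p)=0\big).
\end{equation}
Here we removed the minus signs that come from complex conjugation by negating
$x_r^D$, which preserves its distribution.

Write $T(x_r)=w_r\otimes x_r^D$. By Lemma~\ref{lem:subspace}, whatever
$w_1,\dots,w_{r-1}$ are, the tensor $w_r$ lies in their span with probability at
most $D2^{-b/2}$. So the $w_r$ span a space of dimension less than $p/2$ with
probability at most $2^p(D2^{-b/2})^{p/2}$. Otherwise, choose $p/2$ indices for
which the $w_r$ are linearly independent, and fix $x_r^D$ at all other indices.
At most one choice of the remaining $p/2$ vectors $x_r^D$ makes the sum zero.
Hence (\ref{eq:moment}) is at most
\[
2^p(D2^{-b/2})^{p/2}+2^{-bp/2}\le2^{-bp/5}
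\]
for large $b$. The lemma follows from Markov's inequality.
\end{proof}

\begin{theorem}[Result on Maximization]\label{thm:max}
Fix $k\ge2$. Put $D=k$ for MAX-$k$-SAT and $D=2\lfloor k/2\rfloor$ for
MAX-NAE-$k$-SAT. Let $n$ be sufficiently large. If $\cG$ represents
$[\val_F\ge\theta]$ with weight $2^{n/(20k)}$ for every $k$-instance $F$ on $n$
variables and every integer $\theta$, then $\log|\cG|=\Omega(n^D)$.
\end{theorem}

\begin{proof}
Let $b=\lfloor n/D\rfloor$. Use $Db$ of the variables as $x=(x^1,\dots,x^D)$, and
fix the others. Given $h$, regard its entries as elements of $\{0,1,-1\}$. For
every $v\in\{1,\dots,b\}^D$ with $h_v\ne0$, impose the parity constraint
$T(x)_v=h_v$.

We turn these constraints into an instance $F_h$. For MAX-$k$-SAT, use one
clause for each assignment to the $D$ variables that violates the constraint.
For MAX-NAE-$k$-SAT, $D$ is even, so the violating assignments come in
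complementary pairs, and we use one NAE-clause for each pair. In both cases no
clause is repeated, and there are $m\le(2b)^D$ clauses. Exactly one clause of a
violated constraint fails, and no clause of a satisfied constraint fails.

The number of failing clauses for $v$ is congruent to $h_vT(x)_v-1$ modulo $3$.
Hence $m-\val_{F_h}(x)$ and $\langle h,T(x)\rangle$ differ modulo $3$ by a
constant independent of $x$. It follows that
$\overline{\chi_h}=\varphi(\val_{F_h})$ for some function $\varphi$ of modulus
$1$. Therefore
\[
\overline{\chi_h}=\varphi(0)\,[\val_{F_h}\ge0]
+\sum_{\theta=1}^m\big(\varphi(\theta)-\varphi(\theta-1)\big)\,
[\val_{F_h}\ge\theta].
\]
So $\overline{\chi_h}$ is a combination of members of $\cG$ whose coefficients
have total absolute value at most $(2m+1)2^{n/(20k)}\le2^{b/10}$. Since
$\E_x\overline{\chi_h(x)}\chi_h(x)=1$, some $g\in\cG$ satisfies
$|\E_xg(x)\chi_h(x)|\ge2^{-b/10}$. This is true for every $h$. By
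Lemma~\ref{lem:moment}, each $g$ serves at most a $2^{-bp/10}$ fraction of all
$h$. Thus $\log|\cG|\ge bp/10=\Omega(n^D)$.
\end{proof}

\end{document}
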